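\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pa}{{\cal P}_1}
\newcommand{\Pb}{{\cal P}_2}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cN}{{\cal N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\COT}{C_{\mathtt{OT}}}
\newcommand{\COS}{C_{\mathtt{OS}}}

\begin{document}
\title{Non-Additivity of Oblivious Transfer Capacity via Parity Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the oblivious transfer (OT) capacity of discrete memoryless channels against a passive adversary, with unlimited noiseless interaction. Recursive erasure emulation splits the channel uses into parts, runs an OT on each part, and adds the rates. We show that adding rates can be suboptimal even when every part is used optimally: the OT capacity is not additive. For every prime $p\ge5$, we construct two explicit channels such that each of them, and also their product, has OT capacity as close as desired to its Shannon capacity minus $\log p$. Joint use gains almost $\log p$ bits, because one revealed parity serves both channels. Over the same channels, one-string OT, which emulates the erasure of a single long string, attains the Shannon capacity. Its rate can therefore exceed the OT capacity, which answers a question of Ahlswede and Csisz\'ar. The alphabets are large, and the gaps, although unbounded, are small relative to the capacities.
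\end{abstract}

\section{Introduction}

Oblivious transfer (OT) \cite{EGL} suffices for every two-party secure computation \cite{Kilian}, and a noisy channel suffices for OT with information-theoretic security \cite{CK}. The efficiency of the second reduction is measured by the OT capacity $\COT(W)$ of Nascimento and Winter \cite{NW}. Ahlswede and Csisz\'ar \cite{AC} gave a construction for generalized erasure channels and proved general upper bounds, one of which is the Shannon capacity $C(W)$. Rao and Prabhakaran \cite{RP} sharpened these bounds using the tension region \cite{PP}.

Recent progress has been mainly on lower bounds. Suda, Watanabe, and Yamaguchi \cite{SWY} let the sender reveal parities of the inputs that the standard protocol discards. This emulates new erasures, on which a further OT is run, and the final rate is a sum over disjoint sets of channel uses. The method was refined by polarization in \cite{SW}. Koyama and Watanabe \cite{KW} dispensed with erasures by means of reverse reconciliation. They obtained higher rates for a range of binary symmetric channels and determined the OT capacity of the ternary typewriter channel.

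In this paper, we consider two questions about how far the approach of \cite{SWY} can go. First, if independent parts of a resource are each used optimally, is the sum of their rates optimal? That is, does $\COT(W_1\times W_2)$ equal $\COT(W_1)+\COT(W_2)$? Second, is the best rate of erasure emulation also a rate of OT? Emulating the erasure of one long string is called one-string OT, and we write $\COS(W)$ for its capacity. Ahlswede and Csisz\'ar \cite{AC} observed that their upper bounds also hold for $\COS$, and they left open whether $\COS$ can exceed $\COT$.

Both questions have negative answers. For every prime $p\ge5$ and every $\mu>0$, we construct finite channels $W_1,W_2$ such that each $W\in\{W_1,W_2,W_1\times W_2\}$ satisfies $\COS(W)=C(W)$ and
\begin{align}
0\le \COT(W)-\big(C(W)-\log p\big)\le\mu. \label{eq:main}
\end{align}
Each channel alone loses about $\log p$ bits, while the pair loses this amount only once. The adversary is passive, and the upper bound allows any number of rounds and adaptive channel inputs. To our knowledge, neither separation was known in this model.

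The bound of \cite{RP} is subadditive, so it cannot prove such a result. We show instead that a protocol with rate near $C(W)$ forces the receiver who chooses $0$ and the receiver who chooses $1$ to win a repeated two-player game. The games of $W_1$ and $W_2$ are each hard to win, but they can be won together by using the questions of each as the answers of the other. This exchange comes from the examples of Fortnow \cite{Fortnow} and Feige \cite{Feige} on parallel repetition. We bound one game by the inner product estimate of Chor and Goldreich \cite{CG}, and the other by the method of Bourgain's extractor \cite{Bourgain}. The use of two different bounds for two complementary objects is in the spirit of Alon's work on zero-error capacity \cite{Alon}.

Section \ref{sec:problem} fixes the definitions. Section \ref{sec:single} describes the channels and the protocols for one channel, and Section \ref{sec:joint} gives the joint protocol. Section \ref{sec:upper} proves the upper bound and completes the proof of \eqref{eq:main}. Section \ref{sec:discussion} discusses consequences and limitations.

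\section{Problem Formulation} \label{sec:problem}

Our notation is close to that of \cite{SWY}. Channel alphabets are finite, logarithms are binary, $[n]=\{1,\ldots,n\}$, and $I(X\wedge Y)$ is the mutual information. One use of $W_1\times W_2$ consists of one use of each channel with independent noise, so that $C(W_1\times W_2)=C(W_1)+C(W_2)$.

The sender $\Pa$ holds strings $K_0,K_1\in\{0,1\}^l$ and the receiver $\Pb$ holds a bit $B$, all independent and uniform. Both parties have private randomness. They use $W$ from $\Pa$ to $\Pb$ a total of $n$ times, with inputs $X^n$ and outputs $Y^n$. They may exchange noiseless messages before, between, and after these uses, and $\Pi$ denotes the transcript. Put $V=(K_0,K_1,X^n,\Pi)$ and $\overline B=B\oplus1$. A protocol in which $\Pb$ outputs $\hat K=\hat K(Y^n,\Pi,B)$ is $(\varepsilon,\delta_1,\delta_2)$-secure if
\begin{align}
\Pr(\hat K\ne K_B)&\le\varepsilon, \label{eq:correct}\\
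d_{\mathtt{var}}(P_{K_{\overline B}Y^n\Pi B},P_{K_{\overline B}}\times P_{Y^n\Pi B})&\le\delta_1, \label{eq:sec1}\\
d_{\mathtt{var}}(P_{BV},P_B\times P_V)&\le\delta_2, \label{eq:sec2}
\end{align}
where $d_{\mathtt{var}}$ is half the $\ell_1$ distance. The OT capacity $\COT(W)$ is the supremum of $\liminf_{n\to\infty} l/n$ over sequences of protocols with $\varepsilon,\delta_1,\delta_2\to0$.

In one-string OT, $K_1$ is absent. We require \eqref{eq:correct} given $B=0$, \eqref{eq:sec1} given $B=1$, and \eqref{eq:sec2}. Thus $K_0$ is erased with probability $\frac12$, and $\Pa$ does not learn whether this happened. The capacity $\COS(W)$ is defined in the same way. Clearly $\COT(W)\le\COS(W)$, and $\COS(W)\le C(W)$ by \cite{AC}.

For comparison, the bound of \cite{RP} is
\begin{align}
\COT(W)\le\max_{P_X}\min_{P_{J|X}}\big[I(X\wedge J|Y)+I(X\wedge Y|J)\big]. \label{eq:RP}
\end{align}
Its right-hand side is subadditive under products of channels, as one sees by generating $J=(J_1,J_2)$ separately from the two inputs.

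\section{Channels and Basic Protocols} \label{sec:single}

Our channels are specified by a prime $p$, a set $\cS$ of \emph{questions}, a set $\cA$ of \emph{answers}, a symmetric function $f:(\cS\times\cA)^2\to\F_p$, and an integer $L\ge1$. A \emph{state} is an element $\nu=(d,a,e)$ of $\cN=\{0,1\}\times\cA\times\F_p$. Given a pair of questions $s=(s_0,s_1)$, we call the states $(d,a,e)$ and $(d',a',e')$ \emph{complementary} if
\begin{align}
d\ne d'\quad\text{and}\quad e+e'=f\big((s_d,a),(s_{d'},a')\big). \label{eq:comp}
\end{align}
We refer to this value of $f$ as the \emph{parity}. The relation is symmetric. Each state is complementary to exactly $|\cA|$ states, and it is not complementary to the other $k=|\cN|-|\cA|$ states, which include itself.

An input $x$ consists of a pair $s\in\cS^2$ and of one block $u_{\{\nu,\nu'\}}\in\{0,1\}^L$ for each unordered pair of states, where $\nu=\nu'$ is allowed. Fix an order on $\cN$. Let $g(x,\nu)\in\{0,1\}^{kL}$ be the concatenation, in this order, of the blocks $u_{\{\nu,\nu'\}}$ over all $\nu'$ that are not complementary to $\nu$. The names $\nu'$ are not included. On input $X$ with questions $S=(S_0,S_1)$, the channel $W$ draws a uniform state $N=(D,A,E)$ and outputs
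\begin{align*}
Y=(N,T,G),\qquad T=S_D,\quad G=g(X,N).
\end{align*}
We call $\xi(X,N)=(T,G)$ the \emph{content} of the state $N$.

The only block that two distinct states $\nu,\nu'$ can share is $u_{\{\nu,\nu'\}}$. Hence two states see disjoint sets of blocks exactly when they are complementary.

\begin{lemma} \label{lem:basic}
We have $C(W)=\log|\cS|+kL$, and $I(X\wedge Y|S)\le kL$ for every input distribution. If $X$ is uniform, then $S_{D\oplus1}$ is uniform given $Y$, and $g(X,\nu')$ is uniform given $(Y,S)$ for each $\nu'$ complementary to $N$.
\end{lemma}
\begin{IEEEproof}
Since $H(Y|X)=\log|\cN|$, counting outputs gives $I(X\wedge Y)\le\log|\cS|+kL$ and $I(X\wedge Y|S)\le kL$. Let $X$ be uniform. Given $(S,N)$, the strings $G$ and $g(X,\nu')$ consist of $2k$ different blocks, so they are independent and uniform. In particular, $G$ is independent of $(S,N)$ and $Y$ is uniform. The claims follow.
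\end{IEEEproof}

\paragraph*{Privacy Amplification} We use the leftover hash lemma in the following form (see \cite[Ch.~7]{TW}). Suppose that $\Xi$ is uniform on a set of size $2^h$ given an observer's data, and that the observer also learns a message with at most $2^\kappa$ values. If $F$ is drawn independently from a universal hash family with $l$ output bits, then $F(\Xi)$ is within variational distance $2^{(l+\kappa-h)/2}$ of being uniform and independent of the data, the message, and $F$.

In Protocol \ref{prot:single}, $\Pa$ learns two complementary states for each index, without learning which one occurred. Steps \ref{step:parity} and \ref{step:reply} are an instance of the exchange used in \cite{KW}: the sender announces how the two candidates are related, and the receiver reports one of them according to $B$.

\begin{algorithm}[t]
\caption{OT over One Channel} \label{prot:single}
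\begin{algorithmic}[1]
\STATE $\Pa$ sends independent uniform inputs $X_1,\ldots,X_n$. $\Pb$ receives $Y_i=((D_i,A_i,E_i),T_i,G_i)$ for $i\in[n]$.
\STATE For each $i$, $\Pb$ sends $\tilde D_i=D_i\oplus B$ and $A_i$.
\STATE \label{step:parity} $\Pa$ sets $T_{i,b}=S_{i,\tilde D_i\oplus b}$ for $b=0,1$, and reveals $\Phi_i=f((T_{i,0},A_i),(T_{i,1},A_i))$.
\STATE \label{step:reply} $\Pb$ sends $E_{i,0}$, which is $E_i$ if $B=0$ and $\Phi_i-E_i$ if $B=1$. $\Pa$ sets $E_{i,1}=\Phi_i-E_{i,0}$.
\STATE \label{step:states} For $b=0,1$, $\Pa$ forms $N_{i,b}=(\tilde D_i\oplus b,A_i,E_{i,b})$ and $\Xi_b=(\xi(X_i,N_{i,b}):i\in[n])$.
\STATE \label{step:hash} $\Pa$ draws $F$ from a universal hash family and sends $F$, $K_0\oplus F(\Xi_0)$, and $K_1\oplus F(\Xi_1)$. $\Pb$ decrypts $K_B$, using the received contents as $\Xi_B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:single}
Every channel $W$ of the above form satisfies $\COT(W)\ge C(W)-\log p$. It also realizes one-string OT of length $\lfloor nC(W)\rfloor$ with $\varepsilon=\delta_1=\delta_2=0$.
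\end{theorem}
\begin{IEEEproof}
In Protocol \ref{prot:single} we have $N_{i,B}=N_i$, so $\Pb$ decrypts correctly. Given $(X^n,B)$, the triple $(\tilde D_i,A_i,E_{i,0})$ is the image of $N_i$ under a permutation of $\cN$. The messages of $\Pb$ are therefore uniform for both values of $B$, and $\delta_2=0$. The state $N_{i,\overline B}$ is complementary to $N_i$ and is determined by $(S_i,N_i)$. By Lemma \ref{lem:basic}, $\Xi_{\overline B}$ is uniform on $2^{nC(W)}$ values given $(Y^n,B)$. The transcript before Step \ref{step:hash} is a function of $(Y^n,B,\Phi^n)$, and $\Phi^n$ has $p^n$ values. For any $\Delta>0$, privacy amplification gives $\delta_1\to0$ with $l=\lfloor n(C(W)-\log p-\Delta)\rfloor$. The ciphertext of $K_B$ does not affect this, since $K_B$ is uniform and independent of everything else involved.

For one-string OT, $\Pa$ reveals $T_{i,1}$ in place of $\Phi_i$, and $\Pb$ sends $E_{i,1}$ in place of $E_{i,0}$. If $B=1$, then $\Pb$ sends $E_{i,1}=E_i$. If $B=0$, then $\Pb$ now knows both questions, computes $\Phi_i$, and sends $E_{i,1}=\Phi_i-E_i$. The messages of $\Pb$ are again uniform. $\Pa$ sets $E_{i,0}=\Phi_i-E_{i,1}$, forms $\Xi_0$ as in Step \ref{step:states}, and sends $K_0+\Xi_0$ modulo the integer $2^{nC(W)}$. If $B=0$, then $\Pb$ knows $\Xi_0$. If $B=1$, then $T_{i,1}=T_i$ was already known to $\Pb$, so $\Xi_0$ is a perfect one-time pad.
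\end{IEEEproof}

\section{Joint Protocol} \label{sec:joint}

From now on $p\ge5$. Let $q$ be a power of $p$, and let $\mathrm{Tr}:\F_q\to\F_p$ be the trace. For $v,v'\in\F_q^3$ and $r,r'\in\F_q$, put
\begin{align*}
\varphi\big((v,r),(v',r')\big)=\mathrm{Tr}\Big(v\cdot v'+\sum_{h=1}^4(rr')^h\Big).
\end{align*}
Both of our channels use this function and the same $L$:
\begin{itemize}
\item in $W_1$, the question is $v$ and the answer is $r$;
\item in $W_2$, the question is $r$ and the answer is $v$.
\end{itemize}
We write $f_1,f_2$ for the resulting functions, and mark the variables of $W_t$ by a superscript $(t)$.

Running Protocol \ref{prot:single} on each channel costs two parities per use of $W_1\times W_2$. To save one, $\Pb$ pairs a use $i$ of $W_1$ with a use $j$ of $W_2$ such that
\begin{align}
A^{(1)}_i=T^{(2)}_j\quad\text{and}\quad A^{(2)}_j=T^{(1)}_i. \label{eq:valid}
\end{align}
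The two uses then have the same argument $(v,r)$. Some care is needed in choosing the pairs, because $\Pa$ knows the questions for both values of $B$.

Fix $0<\Delta<1$ and $m=\lfloor n(1-\Delta)\rfloor$. A \emph{matching} is a set of $m$ pairs $(i,j)\in[n]^2$ in which no $i$ and no $j$ is repeated. It is \emph{valid} if all its pairs satisfy \eqref{eq:valid}. Its \emph{type} lists, for each $(v,r)$, the number of its pairs with $(T^{(1)}_i,T^{(2)}_j)=(v,r)$. $\Pb$ first draws a uniform matching $\sigma_0$. If there are valid matchings of the same type, then $\Pb$ chooses $\sigma$ uniformly among them. Otherwise $\sigma=\sigma_0$.

\begin{lemma} \label{lem:match}
Let the answers be independent and uniform. For any fixed questions, $\sigma$ is uniform over all matchings. If the questions are also independent and uniform, and independent of the answers, then $\sigma$ is valid with probability tending to one.
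\end{lemma}
\begin{IEEEproof}
Fix the questions, and consider the group of pairs of permutations of $[n]$ that preserve the two question sequences. It acts transitively on the matchings of each type. It preserves the joint law of $\sigma_0$ and the answers, and the selection rule commutes with it. Thus $\sigma$ is uniform given its type. Its type equals that of $\sigma_0$, so $\sigma$ is uniform.

For the second claim, fix $(v,r)$. By the law of large numbers, with probability tending to one, $\sigma_0$ has $n(1-\Delta)q^{-4}+o(n)$ pairs with these questions. Likewise, there are $nq^{-4}+o(n)$ indices $i$ with $(T^{(1)}_i,A^{(1)}_i)=(v,r)$, and $nq^{-4}+o(n)$ indices $j$ with $(A^{(2)}_j,T^{(2)}_j)=(v,r)$. Pairing the required number of these indices for each $(v,r)$ gives a valid matching of the right type.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{OT over $W_1\times W_2$ with Shared Parities} \label{prot:joint}
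\begin{algorithmic}[1]
\STATE $\Pa$ sends $n$ independent uniform inputs over each channel.
\STATE $\Pb$ sends $\sigma$ and all the bits $\tilde D^{(t)}_i=D^{(t)}_i\oplus B$.
\STATE $\Pa$ defines $T^{(t)}_{i,b}$ as in Protocol \ref{prot:single}. For each $(i,j)\in\sigma$, $\Pa$ reveals the single parity
\[\Phi_{ij}=\varphi\big((T^{(1)}_{i,0},T^{(2)}_{j,0}),(T^{(1)}_{i,1},T^{(2)}_{j,1})\big).\]
\STATE For each $(i,j)\in\sigma$, the parties run Step \ref{step:reply} of Protocol \ref{prot:single} for use $i$ of $W_1$ and for use $j$ of $W_2$, both times with $\Phi_{ij}$.
\STATE For $b=0,1$ and $(i,j)\in\sigma$, $\Pa$ forms
\begin{align*}
N^{(1)}_{i,b}&=(\tilde D^{(1)}_i\oplus b,\,T^{(2)}_{j,b},\,E^{(1)}_{i,b}),\\
N^{(2)}_{j,b}&=(\tilde D^{(2)}_j\oplus b,\,T^{(1)}_{i,b},\,E^{(2)}_{j,b}).
\end{align*}
Let $\Xi_b$ be the list of the contents of these $2m$ states.
\STATE The parties run Step \ref{step:hash} of Protocol \ref{prot:single}.
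\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:joint}
Protocol \ref{prot:joint} gives
\[\COT(W_1\times W_2)\ge C(W_1)+C(W_2)-\log p.\]
\end{theorem}
\begin{IEEEproof}
Condition on $B$, the inputs, and all $D^{(t)}_i$ and $E^{(t)}_i$. The questions are then fixed and the answers remain uniform, so $\sigma$ is uniform by Lemma \ref{lem:match}. The parities depend only on the inputs, $\sigma$, and the bits $\tilde D^{(t)}_i$. It follows that, given the inputs and $B$, the matching, these bits, and the replies $E^{(t)}_{i,0}$ are independent and uniform. Hence $\delta_2=0$.

Now condition on $B$, all outputs, and $\sigma$, and suppose that $\sigma$ is valid. This excludes an event of vanishing probability. By \eqref{eq:valid}, the states with $b=B$ are the true states, so $\Pb$ knows $\Xi_B$. For both uses in a pair, the right-hand side of the equation in \eqref{eq:comp} is $\Phi_{ij}$. The states with $b=\overline B$ are therefore complementary to the true ones.

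Since $\sigma$ is computed from the outputs and private randomness, the inputs are still independent under this conditioning, each with its law given the corresponding output. By Lemma \ref{lem:basic}, the unseen questions are uniform. Once they are fixed, the states with $b=\overline B$ are fixed, and their blocks are uniform by the same lemma. Thus $\Xi_{\overline B}$ is uniform on $2^{m(C(W_1)+C(W_2))}$ values. The parities have $p^m$ values. As in Theorem \ref{thm:single}, we obtain $\varepsilon,\delta_1\to0$ with
\[l=\lfloor m(C(W_1)+C(W_2)-\log p-\Delta)\rfloor.\]
Letting $\Delta\to0$ completes the proof.
\end{IEEEproof}

\section{Upper Bound} \label{sec:upper}

Consider the game in which two players receive questions $t,t'\in\cS$, reply with $(a,e)$ and $(a',e')$, and win if $e+e'=f((t,a),(t',a'))$. We first show that, for $f_1$ and $f_2$, winning most copies of this game on nearly uniform questions requires about $\log p$ bits of mutual information per copy. We then show that an OT protocol loses this information from its rate.

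Let $\omega=\exp(2\pi\sqrt{-1}/p)$. A function $u:(\cS\times\cA)^j\to\mathbb{C}$ is \emph{admissible} if $\sum_{a^j}|u(t^j,a^j)|\le|\cS|^{-j}$ for every $t^j$. In particular, $\|u\|_1\le1$; all norms refer to counting measure. We say that $f$ has \emph{bias at most $\theta$} if
\begin{align}
\Big|\sum_{z,z'}u(z)u'(z')\,\omega^{\sum_{i=1}^jw_if(z_i,z_i')}\Big|\le\theta^j \label{eq:bias}
\end{align}
for all $j\ge1$, all $w\in(\F_p\setminus\{0\})^j$, and all admissible $u,u'$.

\begin{lemma} \label{lem:bias}
Both $f_1$ and $f_2$ have bias at most $(24/\sqrt q)^{1/16}$.
\end{lemma}
\begin{IEEEproof}
For functions $\alpha,\beta$ on $(\F_q^d)^j$, put
\begin{align*}
\Lambda(\alpha,\beta)&=\sum_{x,y}\alpha(x)\beta(y)\chi(x,y),
\end{align*}
where $\chi(x,y)=\omega^{\sum_iw_i\mathrm{Tr}(x_i\cdot y_i)}$. The rows of the matrix $\chi$ are distinct characters, hence orthogonal, so
\begin{align}
|\Lambda(\alpha,\beta)|\le q^{dj/2}\|\alpha\|_2\|\beta\|_2. \label{eq:lindsey}
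\end{align}

For $f_1$, fix the answers $r,r'\in\F_q^j$. The terms $(r_ir_i')^h$ then contribute a constant phase. By \eqref{eq:lindsey} with $d=3$ and the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:bias} is at most
\[q^{3j/2}\sum_{r,r'}\|u(\cdot,r)\|_2\|u'(\cdot,r')\|_2\le q^{5j/2}\|u\|_2\|u'\|_2.\]
We have $\|u\|_2^2\le\|u\|_\infty\|u\|_1\le q^{-3j}$, and likewise for $u'$. Hence the bias is at most $q^{-1/2}$, which suffices.

For $f_2$, embed each coordinate in $\F_q^7$ by $(r,v)\mapsto(v,r,r^2,r^3,r^4)$. Let $\alpha,\beta$ be the images of $u,u'$, extended by zero. The sum in \eqref{eq:bias} is $\Lambda(\alpha,\beta)$ with $d=7$. Write $\beta^{*4}$ for the fourfold additive convolution. Since $\|\alpha\|_1\le1$, H\"older's inequality gives
\begin{align*}
|\Lambda(\alpha,\beta)|^4&\le\sum_x|\alpha(x)|\,\Big|\sum_y\beta(y)\chi(x,y)\Big|^4\\
&=\Lambda(\tilde\alpha,\beta^{*4})
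\end{align*}
for some $\tilde\alpha$ with $|\tilde\alpha|=|\alpha|$. As $\|\beta^{*4}\|_1\le1$, we may repeat this step with the two arguments exchanged. Then \eqref{eq:lindsey} yields
\[|\Lambda(\alpha,\beta)|^{16}\le q^{7j/2}\|\tilde\alpha^{*4}\|_2\|\beta^{*4}\|_2.\]
Suppose that four points in the image of the embedding have a given sum. In each of the $j$ coordinates, the sum prescribes the first four power sums of the four questions. Since $p\ge5$, Newton's identities determine these questions up to order. So there are at most $24^j$ choices for the four question sequences. By admissibility, each choice contributes at most $q^{-4j}$ in absolute value to the convolution. Hence
\[\|\beta^{*4}\|_2^2\le\|\beta^{*4}\|_\infty\le(24q^{-4})^j,\]
and the same holds for $\tilde\alpha^{*4}$. We conclude that $|\Lambda(\alpha,\beta)|^{16}\le(24/\sqrt q)^j$.
\end{IEEEproof}

In an OT protocol the questions need not be exactly uniform, and a few games may be lost. The next lemma allows for both. For $0<\eta<1$ and $\tau>0$, put
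\[c(\theta,\eta,\tau)=-\log\big(p^{-1}+\theta^\eta+2^{-\tau}\big).\]

\begin{lemma} \label{lem:game}
Let $f$ have bias at most $\theta$. Let $O=(T^n,A^n,E^n)$ and $O'=(T'^n,A'^n,E'^n)$ have any joint distribution, and let $M$ count the indices $i$ with $E_i+E_i'\ne f((T_i,A_i),(T_i',A_i'))$. Then
\begin{align*}
I(O\wedge O')\ge{}&n\,c(\theta,\eta,\tau)-\tau\,\mathbb{E}[M]\\
&-\eta\big(2n\log|\cS|-H(T^n)-H(T'^n)\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
For $\zeta\in\mathbb{C}$ and $o=(t^n,a^n,e^n)$, define
\[u_\zeta(o)=P_O(o)\big(|\cS|^nP_{T^n}(t^n)\big)^{-\zeta}\]
on the support of $P_O$, and $u_\zeta(o)=0$ elsewhere. Define $u'_\zeta$ from $O'$ in the same way. Put $\rho_i=f((t_i,a_i),(t_i',a_i'))-e_i-e_i'$. For $w\in\F_p^n$ with $j$ nonzero entries, let
\[\Psi_w(\zeta)=\sum_{o,o'}u_\zeta(o)u'_\zeta(o')\,\omega^{\sum_iw_i\rho_i}.\]
This function is entire, and it is bounded on $0\le\mathrm{Re}\,\zeta\le1$.

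If $\mathrm{Re}\,\zeta=0$, then $|\Psi_w(\zeta)|\le1$. If $\mathrm{Re}\,\zeta=1$, then $\sum_{a^n,e^n}|u_\zeta(o)|\le|\cS|^{-n}$ for each $t^n$. In this case, multiply $u_\zeta$ by $\omega^{-\sum_iw_ie_i}$, and sum over $e^n$ and over all $(t_i,a_i)$ with $w_i=0$. The result is an admissible function of the other $j$ coordinates, and the same is true for $u'_\zeta$. Thus $|\Psi_w(\zeta)|\le\theta^j$ by \eqref{eq:bias}, the case $j=0$ being immediate. Hadamard's three-lines theorem gives $|\Psi_w(\eta)|\le\theta^{\eta j}$.

Next, expand
\[2^{-\tau M}=\prod_{i=1}^n\Big(2^{-\tau}+\frac{1-2^{-\tau}}p\sum_{w_i\in\F_p}\omega^{w_i\rho_i}\Big).\]
All coefficients are nonnegative, so
\[\sum_{o,o'}u_\eta(o)u'_\eta(o')2^{-\tau M}\le\big(2^{-\tau}+p^{-1}+\theta^\eta\big)^n.\]
By Jensen's inequality,
\[\mathbb{E}\Big[\log\frac{u_\eta(O)u'_\eta(O')2^{-\tau M}}{P_{OO'}(O,O')}\Big]\le-n\,c(\theta,\eta,\tau).\]
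Substituting the definitions of $u_\eta$ and $u'_\eta$ gives the claim.
\end{IEEEproof}

We also need a standard property of interactive protocols (cf.~\cite{AC,RP}).

\begin{lemma} \label{lem:mono}
Let $J=J(X)$ be a function of the channel input. In any protocol, for $b=0,1$,
\[I(V\wedge Y^n|J^n,\Pi,B=b)\le n\max_{P_X}I(X\wedge Y|J).\]
\end{lemma}
\begin{IEEEproof}
Fix $B=b$. Let $\Omega_1$ consist of $K_0,K_1$ and the randomness of $\Pa$, and let $\Omega_2$ be the randomness of $\Pb$. Imagine that $\Pa$ announces $J_i$ just before the $i$th channel use. We follow $I(\Omega_1\wedge\Omega_2,Y^i|\Gamma)$ through the protocol, where $Y^i$ and $\Gamma$ are the outputs and the public messages so far. It starts at zero. A message is a function of $\Gamma$ and one of the two arguments, so appending it to $\Gamma$ cannot increase this quantity. The $i$th channel use increases it by
\[I(\Omega_1\wedge Y_i|\Omega_2,Y^{i-1},\Gamma)\le H(Y_i|J_i)-H(Y_i|X_i),\]
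and the right-hand side is $I(X_i\wedge Y_i|J_i)$. Finally, $V$ is a function of $(\Omega_1,\Pi)$.
\end{IEEEproof}

The upper bound allows an arbitrary second channel, so that it covers the product as well.

\begin{theorem} \label{thm:upper}
Let $W$ be a channel of Section \ref{sec:single} whose function $f$ has bias at most $\theta$. Let $\tilde W$ be any channel, with output alphabet $\tilde{\cal Y}$, and put
\begin{align*}
\lambda&=C(W\times\tilde W)-\COT(W\times\tilde W),\\
\gamma&=\big(\log(p|\cS||\cN||\tilde{\cal Y}|)-C(\tilde W)\big)/L.
\end{align*}
If $\lambda\le\log p$, then for all $0<\eta<1$ and $\tau>0$,
\[\lambda\ge c(\theta,\eta,\tau)-2\eta\big(\log(2p)+\gamma\log|\cS|\big)-\tau\gamma.\]
\end{theorem}
\begin{IEEEproof}
Write $C^*=C(W\times\tilde W)=\log|\cS|+kL+C(\tilde W)$. Take protocols with $\varepsilon,\delta_1,\delta_2\to0$ and $l=n(C^*-\lambda)+o(n)$. In this proof $X_i$ and $Y_i$ refer to the product channel, while $S_i,N_i,T_i,G_i$ refer to its component $W$.

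\emph{Two receivers.} Draw $(V,Y^n)$ from its law given $B=0$. Given $V$, draw $Y'^n$ from $P_{Y^n|V,B=1}$, independently of $Y^n$. If the value of $V$ is impossible under $B=1$, draw $Y'^n$ by passing $X^n$ through the channel. Then $Y^n-V-Y'^n$ is a Markov chain, and both $Y_i$ and $Y_i'$ are possible outputs for $X_i$. We mark the components of $Y_i'$ by primes. By \eqref{eq:sec2}, the law of $(V,Y'^n)$ is within $2\delta_2$ of that of $(V,Y^n)$ in an execution with $B=1$.

Moving a joint distribution by $\delta$ in variational distance changes a conditional entropy $H(U|\cdot)$ by at most $\delta\log|{\cal U}|+1$. Together with \eqref{eq:correct}, \eqref{eq:sec1}, and Fano's inequality, this gives $H(K_0|Y^n,\Pi)=o(n)$ and $H(K_0|Y'^n,\Pi)=l-o(n)$. Hence
\begin{align}
l-o(n)&\le I(K_0\wedge Y^n|Y'^n,\Pi)\nonumber\\
&\le I(V\wedge Y^n|Y'^n,\Pi). \label{eq:key}
\end{align}
Using $K_1$, we get the same bound with the two receivers exchanged. We now bound the last expression in three ways.

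\emph{The receivers share little information.} By the Markov chain, this expression equals $I(V\wedge Y^n|\Pi)-I(Y^n\wedge Y'^n|\Pi)$. The first term is at most $nC^*$, by Lemma \ref{lem:mono} with constant $J$. Thus
\begin{align}
I(Y^n\wedge Y'^n|\Pi)\le n\lambda+o(n). \label{eq:info}
\end{align}

\emph{Most states are complementary.} Let $n\beta$ be the expected number of indices at which $N_i$ and $N_i'$ are not complementary. At such an index, $G_i$ and $G_i'$ share a block, at positions determined by $(S_i,N_i,N_i')$. Therefore
\[\sum_{i=1}^nH(G_i|S_i,N_i,Y_i')\le n(k-\beta)L.\]
The last expression in \eqref{eq:key} is at most $\sum_iH(Y_i|Y_i')$, so
\[l-o(n)\le n\big(\log(|\cS|^2|\cN||\tilde{\cal Y}|)+(k-\beta)L\big).\]
Since $\lambda\le\log p$, it follows that
\begin{align}
\beta\le\gamma+o(1). \label{eq:beta}
\end{align}

\emph{The questions have high entropy.} Since $S^n$ is a function of $V$, the chain rule and the Markov chain give
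\begin{align*}
I(V\wedge Y^n|Y'^n,\Pi)\le{}&H(S^n|Y'^n,\Pi)\\
&+I(V\wedge Y^n|S^n,\Pi).
\end{align*}
By Lemma \ref{lem:basic} and Lemma \ref{lem:mono} with $J=S$, the last term is at most $n(kL+C(\tilde W))$. So \eqref{eq:key} implies
\[H(S^n|Y'^n,\Pi)\ge n(\log|\cS|-\lambda)-o(n).\]
If $D_i\ne D_i'$, then $(D_i,T_i,Y_i')$ determines $S_i$. Otherwise it leaves at most $|\cS|$ possibilities, and the states are not complementary. Hence
\[H(S^n|Y'^n,\Pi)\le H(T^n|\Pi)+n+n\beta\log|\cS|.\]
Combining these bounds with \eqref{eq:beta} and $\lambda\le\log p$, we obtain
\begin{align}
\log|\cS|-\tfrac1nH(T^n|\Pi)\le\log(2p)+\gamma\log|\cS|+o(1). \label{eq:ent}
\end{align}
The same argument, starting from $K_1$, proves \eqref{eq:ent} for $T'^n$. There we apply Lemma \ref{lem:mono} with $b=1$, and transfer it to the present distribution by the continuity of $H(Y'^n|S^n,\Pi)-H(Y'^n|V)$, at a cost of $o(n)$.

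Finally, apply Lemma \ref{lem:game} to $O=(T^n,A^n,E^n)$ and $O'=(T'^n,A'^n,E'^n)$ given each value of $\Pi$, and average. By \eqref{eq:comp}, complementary states win the game, so $\mathbb{E}[M]\le n\beta$. Also $I(O\wedge O'|\Pi)\le I(Y^n\wedge Y'^n|\Pi)$. Inserting \eqref{eq:info}, \eqref{eq:beta}, and both versions of \eqref{eq:ent}, and letting $n\to\infty$, proves the theorem.
\end{IEEEproof}

We can now state the main result.

\begin{theorem} \label{thm:main}
For every prime $p\ge5$ and every $\mu>0$, there are $q$ and $L$ such that each $W\in\{W_1,W_2,W_1\times W_2\}$ satisfies $\COS(W)=C(W)$ and \eqref{eq:main}. In particular,
\begin{align*}
\COT(W_1\times W_2)&\ge\COT(W_1)+\COT(W_2)+\log p-2\mu,\\
\COS(W)&\ge\COT(W)+\log p-\mu.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{thm:single} gives $\COS(W)=C(W)$; for the product, run its one-string protocol on both channels with the same $B$. Theorems \ref{thm:single} and \ref{thm:joint} give the lower bound in \eqref{eq:main}. We may therefore apply Theorem \ref{thm:upper} to $W_1$ and to $W_2$ with a one-output channel $\tilde W$, and to $W_1$ with $\tilde W=W_2$. In each case $\gamma L$ does not depend on $L$; in the last case this holds because $\log|\tilde{\cal Y}|-C(W_2)=\log(2pq^3)$.

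Choose $\eta$ with $2\eta\log(2p)\le\mu/3$. With $\theta$ as in Lemma \ref{lem:bias}, choose $\tau$ and $q$ so large that $c(\theta,\eta,\tau)\ge\log p-\mu/3$. Then choose $L$ so large that $\gamma(2\eta\log|\cS|+\tau)\le\mu/3$ in all three cases. This gives $\lambda\ge\log p-\mu$.
\end{IEEEproof}

\section{Discussions} \label{sec:discussion}

For the last example of \cite{SWY}, two separately executed OTs of rates $\frac12$ and $\frac14$ add up to the Shannon capacity, and hence to both $\COT$ and $\COS$. Theorem \ref{thm:main} shows that neither equality can be expected in general. A scheme that treats $W_1$ and $W_2$ separately loses almost $\log p$ bits per use, however it is improved on each channel. Moreover, an erasure can be emulated perfectly at a rate that no OT protocol reaches.

The theorem also limits upper bounds. No subadditive upper bound, including \eqref{eq:RP}, is tight for all channels, and neither is any upper bound that remains valid for one-string OT. Our proof uses the second string at exactly one point, namely in \eqref{eq:ent} for $T'^n$. The one-string protocol of Theorem \ref{thm:single} violates that inequality by making $T'^n$ public.

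Our gaps are unbounded as $p$ grows, but they are a small fraction of the capacities, since $q$ and $L$ are large. Two one-string OTs with opposite choices realize an OT, so $\COS\le2\COT$; we do not know the best constant here. We also do not know whether the OT capacity is additive for the binary symmetric erasure channels that arise in the rounds of \cite{SWY}, or whether $\COS=\COT$ for those channels.

\begin{thebibliography}{99}
\bibitem{EGL} S.~Even, O.~Goldreich, and A.~Lempel, ``A randomized protocol for signing contracts,'' \emph{Commun. ACM}, vol.~28, no.~6, pp.~637--647, 1985.
\bibitem{Kilian} J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988, pp.~20--31.
\bibitem{CK} C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988, pp.~42--52.
\bibitem{NW} A.~C.~A. Nascimento and A.~Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2572--2581, 2008.
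\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777. Springer, 2013, pp.~145--166.
\bibitem{RP} K.~S. Rao and V.~M. Prabhakaran, ``A new upperbound for the oblivious transfer capacity of discrete memoryless channels,'' in \emph{Proc. IEEE ITW}, 2014, pp.~35--39.
\bibitem{PP} V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information with an application to secure two-party sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3413--3434, 2014.
\bibitem{SWY} S.~Suda, S.~Watanabe, and H.~Yamaguchi, ``An improved lower bound on oblivious transfer capacity via interactive erasure emulation,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~1872--1877, arXiv:2401.14965.
\bibitem{SW} S.~Suda and S.~Watanabe, ``An improved lower bound on oblivious transfer capacity using polarization and interaction,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2501.11883.
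\bibitem{KW} S.~Koyama and S.~Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.
\bibitem{Fortnow} L.~Fortnow, ``Complexity-theoretic aspects of interactive proof systems,'' Ph.D. dissertation, MIT, 1989.
\bibitem{Feige} U.~Feige, ``On the success probability of the two provers in one-round proof systems,'' in \emph{Proc. Structure in Complexity Theory Conf.}, 1991, pp.~116--123.
\bibitem{CG} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, no.~2, pp.~230--261, 1988.
\bibitem{Bourgain} J.~Bourgain, ``More on the sum-product phenomenon in prime fields and its applications,'' \emph{Int. J. Number Theory}, vol.~1, no.~1, pp.~1--32, 2005.
\bibitem{Alon} N.~Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol.~18, no.~3, pp.~301--310, 1998.
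\bibitem{TW} H.~Tyagi and S.~Watanabe, \emph{Information-theoretic Cryptography}. Cambridge University Press, 2023.
\end{thebibliography}
\end{document}
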